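# Optimal rates for upper bounds on Bermudan option prices using regression and a reduced number of nested Monte Carlo steps

Claude

*Autonomous unpublished manuscript*

**Summary:** Suppose that $n$ paths of a Markov process are simulated, and that each state on $N$ of them receives $K\ge1$ nested one-step successors. For bounded payoffs and $N$ above a constant, we construct an estimate whose expectation is an upper bound on the option price for every Markov process. It is universally consistent if $N\to\infty$ and $K=o(N^{3/2})$. If the continuation values have smoothness $p$ in $L_r$, $r\ge16$, and the states have densities bounded above and below on $[0,1]^d$, its root mean squared error is at most of order
$$N^{-1/4}K^{-1/2}+(B\log N)^{-p/(2p+d)}.$$
Here $B$ is $n+NK$, with $NK$ capped near $N^{1+2p/d}$. For three or more periods, no universally valid upper bound computed from these data is better by more than a logarithmic factor. For finite $r$ and an explicit wide range of $(n,N,K)$, the rate is optimal up to a constant.

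*AMS subject classification:* Primary 91G60, 60G40, 62G08; secondary 65C05, 62C20.

## 1 Introduction

Simulation gives lower bounds on the price of a Bermudan option cheaply, since any exercise rule yields one. Upper bounds usually require nested simulation. We determine how accurate an upper bound can be for a given amount of it.

Let $X_0=x_0,X_1,\dots,X_T$ be an $\mathbb R^d$-valued Markov process with marginal laws $\mu_t$ and transition operators $P_t$. The discounted payoffs $f_t$ are known and bounded, and we normalize them to take values in $[0,1]$. A random initial state is covered by adding one date. The price is $V_0=v_0(x_0)$, where
$$q_T=0,\qquad v_t=\max\{f_t,q_t\},\qquad q_t=P_tv_{t+1}. \tag{1.1}$$
Our data are $n$ independent paths. On $N\le n$ of them, every state $X_t$, $t<T$, receives $K\ge1$ further conditionally independent successors, which are not continued. A possibly randomized estimate $\hat V$ is called *valid* if $\mathbf E\hat V\ge V_0$ for every Markov process.

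Valid estimates are usually derived from the dual representation of Rogers (2002) and Haugh and Kogan (2004); see also Andersen and Broadie (2004). Kohler, Krzyżak and Walk (2008) combined it with nonparametric regression and made nested steps on only part of the paths. Their main theorem gives universal consistency when, among other conditions, $N\to\infty$ and $K\to\infty$. It gives no rate.

Belomestny, Bender and Schoenmakers (2009) avoid nesting in Brownian models. Belomestny, Schoenmakers and Dickmann (2013) and Belomestny, Häfner and Urusov (2018) reduce the cost of evaluating a given dual bound, whose distance from the price remains. Repeated nesting gives dimension-free rates (Syed and Wang (2023)), but it branches again from nested points and so uses different data.

Put $\alpha=p/(2p+d)$. For continuation values of smoothness $p$, Egloff, Kohler and Todorovic (2007) estimate the price at rate $(\log n/n)^{\alpha}$, without a validity guarantee. Belomestny (2011) obtains optimal rates for lower estimates. The optimal regression rate is $n^{-\alpha}$ (Stone (1982)), but the $L_1$ norm of a signal can be estimated at rate $(n\log n)^{-\alpha}$ (Lepski, Nemirovski and Spokoiny (1999), Han, Jiao and Mukherjee (2020)). Wu and Rus (2027) obtain a related saving for multistage stopping. They assume finite sufficient summaries of the state, and with several stages their saving disappears at polynomially small accuracy. They also show that plain paths cannot in general give tight distribution-free bounds.

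Here we find the optimal rate of valid estimates jointly in $n$, $N$ and $K$, in the sense made precise in Section 3. Two features stand out. An upper bound can be valid without any assumption on the process and still converge faster than Stone's rate in smooth models. And for $T\ge3$, one-step nesting saturates: beyond $K\approx N^{2p/d}$, further successors no longer improve the exponent of the regression term.

Several ingredients are borrowed. Bounding the price through Bellman residuals is related to Belomestny and Milstein (2006), and estimating a squared residual from two successors goes back to Baird (1995). Unbiased estimation of a smooth approximation, and lower bounds by moment matching, come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Rus also use polynomial corrections on successively finer scales. The new device is a family of upper bounds that depends polynomially on a parameter. We estimate without bias the average of this family over a random parameter which is more accurate than the ordinary regression estimate.

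Section 2 constructs the estimate, Section 3 states the results, and Section 4 applies them to the choice of $N$ and $K$. Sections 5 and 6 give the proofs.

## 2 Definition of the estimate

Fix $p>0$ and $C\ge2$. In Sections 2 and 5, constants $c,c_i$ and those implied by $\lesssim,\asymp$ depend only on $T,d,p,C$. We assume $N\ge N_0$ for a sufficiently large constant of this kind. To treat all dates alike, replace $X_0$ on each path by an independent uniform point of $[0,1)^d$, on which neither $f_0$ nor the first transition depends.

**Parameters and blocks.** Set
$$B_0=\min\Big\{NK,\frac{N^{1+2p/d}}{(\log N)^{3+4p/d}}\Big\},\qquad B=n+B_0,\qquad \rho=N^{-1/4}K^{-1/2}+(B\log N)^{-\alpha}. \tag{2.1}$$
Reserve two *validation blocks* of $\lfloor N/4\rfloor$ nested paths each.

- If $B_0\le2n$ (the *plain case*), let $M=\lfloor n/(4T+4)\rfloor$ and $\kappa=1$. Use the remaining paths without their nested successors.
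- Otherwise (the *nested case*), let $M=\lfloor N/(4T+4)\rfloor$ and $\kappa=\lfloor B_0/(2N)\rfloor$. Use the remaining nested paths, with $2\kappa\le K$ successors per state.

From these paths form two blocks of size $M$ for each $t<T$, and one last block of size $2M$.

Partition $\mathbb R^d$ into the half-open grid cubes of side $h=1/\lceil(B\log N)^{1/(2p+d)}\rceil$. Put $S=h^{-d}$ and $\sigma^2=S/(M\kappa)$. Let $\lambda=2^{3J/4}$, where $J$ is the largest integer with $\lambda^2\le c_*\log N$. The small constant $c_*$ is fixed in (5.5). Since $M\kappa\asymp B$,
$$\sigma/\lambda\asymp h^p\le\rho,\qquad S/M\lesssim(\log M)^{-2},\qquad \lambda^2\lesssim\log M,\qquad h^{-p}\le M^c. \tag{2.2}$$

**Regression.** Let $b(x)$ be the vector of monomials of degree less than $p$, evaluated after the cube of $x$ has been rescaled to $[0,1)^d$. Let $c_0$ be $1/(4C^2)$ times the smallest eigenvalue of their Lebesgue Gram matrix on $[0,1)^d$.

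Put $\hat q_T=0$ and $\hat v_t=\max\{f_t,\hat q_t\}$. To define $\hat q_t$, use the first block of date $t$, with the mean of $\hat v_{t+1}$ over $\kappa$ successors as response. Suppose the cube $A$ contains $M_A>0$ states. If the mean of $bb^\top$ over them has smallest eigenvalue at least $c_0$, use the least squares polynomial on $A$. Otherwise use the mean response. On empty cubes put $\hat q_t=0$. On nonempty cubes the weights of this linear estimate sum to one and are bounded in absolute value by $c/M_A$. Hence $|\hat q_t|,|\hat v_t|\le c_1$.

For a state $X$ at date $t$ with successors $Y^{(1)},Y^{(2)},\dots$, let
$$R=\frac1\kappa\sum_{k\le\kappa}\hat v_{t+1}(Y^{(k)})-\hat q_t(X).$$
In the plain case put $\omega=1$. In the nested case compute a second copy $R'$ from the other $\kappa$ successors, and put $\omega=1\{|R'|\le3c_1\kappa^{-1/2}\}$.

**A family of corrections.** In the second block of date $t$, write $X_i,Y_i,\omega_i$ for the states, their first successors and their indicators. For each of the $S$ cubes $A\subset[0,1)^d$ let
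$$\Gamma_A=\frac SM\sum_{X_i\in A}\omega_i\,b(X_i)b(X_i)^\top.$$
Call $A$ *active* at date $t$ if $\Gamma_A$ has smallest eigenvalue at least $c_0$ and $A$ contains at most $2CM/S$ of the $X_i$. There is one exception: if $t<T-1$ and one of the $S$ cubes contains more than $2CM/S$ of the $Y_i$, no cube is active at date $t$.

Let $\theta=(\theta_\ell)$ consist of one vector $\theta_{t,A}$, of the dimension of $b$, for every active pair $(t,A)$. Starting from $u_T=g_T=0$, define
$$u_t(\theta,x)=b(x)^\top\Gamma_A^{-1}\Big(\sigma\theta_{t,A}+\frac SM\sum_{X_i\in A}\omega_ib(X_i)\,g_{t+1}(\theta,Y_i)\Big) \tag{2.3}$$
for $x$ in an active cube $A$. Put $u_t=0$ elsewhere, and $g_t=\max\{f_t,\hat q_t+u_t\}-\hat v_t$.

A *network of depth $k$* is a finite sum
$$F(\theta)=\sum_\ell a_\ell\theta_\ell+\sum_iw_i\varphi_i(F_i(\theta)),$$
where the $F_i$ have depth $k-1$ and the $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$. For $k=0$ the second sum is absent. Its *weights* are $I_\ell(F)=|a_\ell|+\sum_i|w_i|I_\ell(F_i)$, so that $|F(\theta)-F(\theta')|\le\sum_\ell I_\ell|\theta_\ell-\theta'_\ell|$.

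Both $u_t(\cdot,x)$ and $g_t(\cdot,x)$ are networks of depth at most $T$, with the same weights. Let $I^{t,A}_\ell$ be the supremum of these weights over $x\in A$. Backward induction in (2.3), using the two restrictions on the counts, gives
$$\sum_\ell I_\ell^{t,A}\le c_2\sigma,\qquad\sum_AI_\ell^{t,A}\le c_2\sigma. \tag{2.4}$$

**Polynomials.** Introduce variables $z_{\ell,j}\in[-1,1]$, $0\le j\le J$, and set
$$\theta_\ell(z)=\sum_js_jz_{\ell,j},\qquad s_j=\lambda^{1/3}2^{-j}.$$
Give $z_{\ell,j}$ the degree $2^{3j/2}$. For a polynomial $P$, let $\deg P$ be the resulting weighted degree and $\|P\|$ the sum of its absolute coefficients. Let $\|P\|_\ell$ be the same sum over the monomials that contain some $z_{\ell,j}$.

Step 1 of Section 5 constructs, for every network $F$ of depth at most $T$, a polynomial $F^\sharp$ such that, with $|I|=\sum_\ell I_\ell$,
$$\sup_z|F(\theta(z))-F^\sharp(z)|\le\frac{|I|}\lambda,\quad\deg F^\sharp\le c\lambda^2,\quad\|F^\sharp\|\le e^{c\lambda^2}|I|,\quad\|F^\sharp\|_\ell\le e^{c\lambda^2}I_\ell. \tag{2.5}$$
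The construction is explicit, so the following polynomials in $z$ depend measurably on $x$ and the data:
$$Q_t(x)=\hat q_t(x)+u_t(\cdot,x)^\sharp,\qquad W_t(x)=\hat v_t(x)+g_t(\cdot,x)^\sharp+2c_2\sigma/\lambda.$$
By (2.4) and (2.5),
$$W_t\ge\max\{f_t,Q_t\}\quad\text{for all }x\text{ and }z. \tag{2.6}$$

**Validation.** On a path of the first validation block, split the $K+1$ successors of $X_t$ into two nearly equal parts. Let $D_t,D'_t$ be the means of $W_{t+1}-Q_t(X_t)$ over the two parts. Let $\Xi$ be the block average of $\sum_{t<T}D_tD_t'$. Compute the number $\Xi_0$ in the same way from the second validation block, with $\hat q,\hat v$ in place of $Q,W$. Put
$$\eta=\rho+(\Xi_0^+)^{3/4},\qquad\Psi=\int_{[0,1)^d}W_0(x)\,dx+T\eta+\Xi/\eta. \tag{2.7}$$

**Averaging over $z$.** Let $\xi_{\ell,j}$ be independent with density $w(y)\propto(\sin(y/34)/y)^{34}$. Given a vector $\vartheta$, define $z_{\ell,0},z_{\ell,1},\dots$ successively by truncating
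$$s_j^{-1}\Big(\vartheta_\ell+2^{-3j/4}\xi_{\ell,j}-\sum_{i<j}s_iz_{\ell,i}\Big) \tag{2.8}$$
to $[-1,1]$. For a polynomial $P$, write $G_P(\vartheta)=\mathbf E_\vartheta P(z)$. This is a known smooth function.

Each path of the last block yields a vector $Z$ with components
$$Z_{t,A}=\frac S{M\sigma}\,\omega R\,b(X_t)1_A(X_t)\qquad((t,A)\text{ active}),$$
where $\omega$ and $R$ refer to date $t$. Draw an independent Poisson variable $\nu$ with mean $M$, and define the linear map
$$\mathcal EP=\Big[\prod_{i\le\nu}(1+Z_i\cdot\nabla)\,G_P\Big](0).$$
Our estimate is
$$\hat V=\mathcal E\Psi\quad\text{if }\nu\le2M,\qquad\hat V=1\quad\text{otherwise}. \tag{2.9}$$

## 3 Main theorem

For $16\le r\le\infty$, let $\mathcal P_r$ be the class of processes and payoffs such that, for $1\le t<T$:

- $X_t$ takes values in $[0,1]^d$ and has a density between $1/C$ and $C$.
- For every $k\in\mathbb N$, $q_t$ is within $Ck^{-p}$ in $L_r([0,1]^d)$ of a function that is a polynomial of degree less than $p$ on each grid cube of side $1/k$.

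By Taylor's formula, Hölder smoothness of order $p$ with a suitable constant implies the second condition for all $r$. We impose no margin condition, and no smoothness on payoffs or transition kernels.

**Theorem 1** *Let $N_0\le N\le n$ and $K\ge1$, and define $\rho$ and $\hat V$ by (2.1) and (2.9).*

*(a) For every Markov process, $\mathbf E\hat V\ge V_0$.*

*(b) If $N\to\infty$ and $N\rho\to\infty$, then for every Markov process $\hat V\to V_0$ in probability.*

*(c) For $16\le r\le\infty$,*
$$\sup_{\mathcal P_r}\big(\mathbf E|\hat V-V_0|^2\big)^{1/2}\le c\rho.$$

The condition $N\rho\to\infty$ holds if $K=o(N^{3/2})$. Surplus successors can be discarded, so $N\to\infty$ alone suffices for a valid and universally consistent estimate.

Let $\mathcal R_r(n,N,K)$ be the infimum, over all valid estimates, of the supremum in (c).

**Theorem 2** *Let $T\ge3$, $16\le r\le\infty$, $N_0\le N\le n$ and $K\ge1$, and let $n$ be sufficiently large.*

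*(a) With $B_*=n+\min\{NK,N^{1+2p/d}\}$,*
$$\mathcal R_r(n,N,K)\ge c\Big(N^{-1/4}K^{-1/2}+B_*^{-\alpha}(\log n)^{-3/2}\Big).$$

*(b) Let $r<\infty$ and $0<\varepsilon<1$. Assume $N\ge n^\varepsilon$ and*
$$K\le(n+NK)^{2\alpha-\varepsilon}\quad\text{or}\quad N\le n^{1-2\alpha-\varepsilon}. \tag{3.1}$$
*Then $\mathcal R_r(n,N,K)\ge c\rho$.*

*The constants $c>0$ and the threshold for $n$ depend only on $T,d,p,C$, and in (b) also on $r,\varepsilon$.*

Thus $\rho$ is optimal up to a power of $\log n$ in all these cases, and up to a constant under (b). When the nested steps are a small part of the simulation, we obtain the following.

**Corollary 3** *Let $T\ge3$, $16\le r<\infty$, $N\ge n^\varepsilon$ and $NK\le n^{1-\varepsilon}$. Then, for large $n$,*
$$\mathcal R_r(n,N,K)\asymp N^{-1/4}K^{-1/2}+(n\log n)^{-\alpha}.$$
*In particular, a valid estimate can attain the rate $(n\log n)^{-\alpha}$ if and only if $NK^2\gtrsim(n\log n)^{4\alpha}$.*

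**Proof.** Here $B\asymp n$ and $\log N\asymp\log n$, and (3.1) holds with $\varepsilon/2$. Apply Theorems 1 and 2. ∎

**Remark.** We do not determine the exact logarithmic factor for $r=\infty$ or outside the range of Theorem 2(b). The estimate uses $p$ and $C$, but a wrong choice affects neither (a) nor (b) of Theorem 1.

## 4 Application to the choice of the sample sizes

Let $H=\{x\in[0,1)^d:x^{(1)}<1/2\}$, and let $H'$ be the other half of the cube. Consider the model
$$X_1,X_2,\dots\text{ independent and uniform},\quad f_1=\tfrac12,\quad f_2=1_H,\quad f_t=0\text{ otherwise}. \tag{4.1}$$
Its price is $1/2$. Even with the true continuation values, the valid estimate of Kohler, Krzyżak and Walk has expectation $\mathbf E\max\{1/2,\mathrm{Bin}(K,1/2)/K\}$. Its bias is therefore of order $K^{-1/2}$, however large $n$ and $N$ are. In Theorem 1 this term is divided by $N^{1/4}$.

For $d=5$, $p=1$, $T\ge3$ and $r<\infty$, the two theorems give the following optimal errors.

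| $N$ | $K$ | optimal error of a valid estimate |
|---|---|---|
| $n^{1/2}$ | $1$ | $n^{-1/8}$ |
| $(n\log n)^{4/7}$ | $1$ | $(n\log n)^{-1/7}$ |
| $n^{1/10}$ | $n^{1/4}$ or more | $(n\log n)^{-1/7}$ |
| $n$ | $n^{1/5}$ | $(n^{6/5}\log n)^{-1/7}$ |
| $n$ | $n^{2/5}$ or more | $n^{-1/5}$, up to logarithms |

These are asymptotic statements about the number of simulated transitions. The constants grow quickly with $T$. We report no simulations and make no claim about running time.

## 5 Proof of Theorem 1

Write
$$\hat\delta_t=P_t\hat v_{t+1}-\hat q_t,\qquad\delta_t=P_tW_{t+1}-Q_t,\qquad\Lambda=\sum_{t<T}\int\hat\delta_t^2\,d\mu_t.$$
Let $\mathcal D$ be generated by the $2T$ blocks of size $M$ and the second validation block. Extend the last block to an infinite sequence, so that $V^\circ=\mathcal E\Psi$ is always defined. Put $\theta^*=M\,\mathbf E(Z\mid\mathcal D)$. The two parts of the successors are conditionally independent, so
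$$\bar\Psi:=\mathbf E(\Psi\mid\mathcal D)=\int W_0\,d\mu_0+T\eta+\frac1\eta\sum_{t<T}\int\delta_t^2\,d\mu_t.$$

*Step 1: construction of the polynomials in (2.5).* Put $y_\ell=\sum_j2^{-j}z_{\ell,j}$. We claim that for every network with $|I|=1$ and every $k\ge0$ there is a polynomial $\Pi_k$ with
$$|F(y)-\Pi_k|\le2^{-k},\quad\deg\Pi_k\le c2^{3k/2},\quad\|\Pi_k\|\le e^{c2^{3k/2}},\quad\|\Pi_k\|_\ell\le I_\ell e^{c2^{3k/2}},$$
where $c$ depends only on the depth. Applying this with $k=J$ to $F(\lambda^{1/3}\,\cdot)/(\lambda^{1/3}|I|)$ gives (2.5), because $2^J=\lambda^{4/3}$. If $|I|=0$, take $F^\sharp=0$.

For $F=y_\ell$, truncate the sum at $j=\min\{k,J\}$. The four properties are preserved by absolutely convex combinations. After rescaling the subnetworks, it therefore suffices to treat $\varphi(F)$ when the claim is known for $F$.

Let $\Pi_{-1}=0$ and $\Delta_j=2^j(\Pi_j-\Pi_{j-1})/3$. Then $|\Delta_j|\le1$, since $|F|\le2$. Define
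$$\psi(x_0,\dots,x_{k+1})=\varphi\Big(3\sum_j2^{-j}x_j\Big)\quad\text{on }[-1,1]^{k+2}.$$
We have $|\psi|\le6$ and $|\varphi(F)-\psi(\Delta_0,\dots,\Delta_{k+1})|\le2^{-k-1}$.

The Jackson operator of degree $m$ on $[-1,1]$ is positive, preserves constants, and approximates 1-Lipschitz functions within $c/m$ (DeVore and Lorentz (1993), Chapter 7). Apply it to $\psi$ in the variable $x_j$ with degree $m_j=\lceil c'2^{5(k+1-j)/4}\rceil$, for every $j$. For large $c'$, the resulting polynomial $\tilde\psi$ satisfies $|\tilde\psi|\le6$ and
$$|\tilde\psi-\psi|\le3c\sum_j2^{-j}/m_j\le2^{-k-1},\qquad\text{while}\qquad\sum_jm_j2^{3j/2}\lesssim2^{3k/2}.$$
Hence $\tilde\psi(\Delta_0,\dots,\Delta_{k+1})$ has the required accuracy and degree.

The tensor Chebyshev coefficients of $\tilde\psi$ are at most $6\cdot2^{k+2}$ in absolute value. The Chebyshev polynomial of degree $i$ has absolute coefficient sum at most $3^i$. So the absolute coefficient sum of $\tilde\psi$ is at most $6\prod_j3^{m_j+1}$.

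With $E_j=e^{(c+1)2^{3j/2}}$ we have $\|\Delta_j\|\le E_j$ and $\|\Delta_j\|_\ell\le I_\ell E_j$. Moreover,
$$\|PP'\|\le\|P\|\|P'\|,\qquad\|PP'\|_\ell\le\|P\|_\ell\|P'\|+\|P\|\|P'\|_\ell.$$
Thus $\|\tilde\psi(\Delta)\|\le6\prod_j3^{m_j+1}E_j^{m_j}$, and $\|\tilde\psi(\Delta)\|_\ell$ is at most $I_\ell\sum_jm_j$ times this bound. This completes the induction.

*Step 2: accuracy of the random parameter.* We prove
$$\mathbf E_\vartheta|\theta_\ell(z)-\vartheta_\ell|^4\lesssim\lambda^{-4}(1+\vartheta_\ell^{16}). \tag{5.1}$$
Drop $\ell$, and let $a_j=|\vartheta-\sum_{i\le j}s_iz_i|$, with $a_{-1}=|\vartheta|$. In (2.8) the partial sum moves towards $\vartheta+2^{-3j/4}\xi_j$ until it reaches that point or has moved by $s_j$. Therefore $a_j\le\max\{2^{-3j/4}|\xi_j|,\,a_{j-1}-s_j\}$, and
$$a_J\le\frac{|\xi_J|}\lambda+\sum_{j<J}(2^{-3j/4}|\xi_j|-s_{j+1})^++(|\vartheta|-s_0)^+\le\frac1\lambda\Big(|\xi_J|+2^7\sum_{j<J}2^{j-J}\xi_j^8+\vartheta^4\Big).$$
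Here we used $(x-s)^+\le x^k/s^{k-1}$ with $k=8$ and $k=4$. Since $\mathbf E\xi_j^{32}<\infty$, (5.1) follows.

*Step 3: properties of $\mathcal E$.* Condition on $\mathcal D$, and let $v$ be the largest eigenvalue of $\Sigma=M\,\mathbf EZZ^\top$. For every fixed polynomial $P$ we claim
$$\mathbf E\,\mathcal EP=G_P(\theta^*),\quad\mathbf E(\mathcal EP)^2\le e^{9v\deg P}\|P\|^2,\quad\operatorname{Var}\mathcal EP\le e^{9v\deg P}\sum_\ell\|P\|_\ell^2. \tag{5.2}$$

The density $w$ has exponential type one, so Bernstein's inequality in $L_1$ gives $\int|w^{(k)}|\le1$ for all $k$. Let $\pi$ be a monomial, and let $j$ be the largest index for which it contains $z_{\ell,j}$. Its factor belonging to $\ell$ is a function, bounded by one, of the variables $\vartheta_\ell+2^{-3i/4}\xi_{\ell,i}$, $i\le j$. Differentiating their joint density gives, for every multi-index $k$,
$$|\partial^kG_\pi|\le\prod_\ell\beta_\ell^{k_\ell},\qquad\beta_\ell=\sum_{i\le j}2^{3i/4}\le3\cdot2^{3j/4}.$$
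Here $\beta_\ell=0$ if $\pi$ does not involve $\ell$. In particular, $\sum_\ell\beta_\ell^2\le9\deg\pi$.

The Poisson generating function gives $\mathbf E\prod_i(1+Z_i\cdot\nabla)=e^{\theta^*\cdot\nabla}$ and
$$\mathbf E\prod_i(1+Z_i\cdot\nabla_x)(1+Z_i\cdot\nabla_y)=\exp\big(\theta^*\cdot\nabla_x+\theta^*\cdot\nabla_y+\nabla_x^\top\Sigma\nabla_y\big).$$
Apply these operators to $G_P$ and to $G_P(x)G_P(y)$. All series converge absolutely, by the derivative bounds and the boundedness of $Z$. We obtain the first claim, together with a case of the Fock space identity (cf. Last and Penrose (2011)):
$$\operatorname{Var}\mathcal EP=\sum_{j\ge1}\frac{\langle\nabla^jG_P,\Sigma^{\otimes j}\nabla^jG_P\rangle(\theta^*)}{j!}\le\sum_{k\ne0}\frac{v^{|k|}}{k!}\big(\partial^kG_P(\theta^*)\big)^2.$$
For a monomial, the last sum with $k=0$ included is at most $e^{9v\deg\pi}$. Minkowski's inequality gives the second claim. For the third, apply Minkowski's inequality to the terms with $k_\ell\ge1$, to which only monomials involving $\ell$ contribute, and then sum over $\ell$.

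We next bound $v$. We have $\mathbf E(\omega R^2\mid X_t)\lesssim1/\kappa$. This is trivial in the plain case. In the nested case, $R$ and $R'$ are conditionally independent, with mean $\hat\delta_t$ and variance at most $c_1^2/\kappa$. Where $|\hat\delta_t|>6c_1\kappa^{-1/2}$, Chebyshev's inequality gives $\mathbf P(\omega=1\mid X_t)\le4c_1^2/(\kappa\hat\delta_t^2)$, and the bound follows. As the cubes of one date are disjoint,
$$v\lesssim\max_{(t,A)\text{ active}}S\mu_t(A)\le S. \tag{5.3}$$

*Step 4: proof of (a).* Fix $z$. By (1.1) and (2.6), $v_T\le W_T$ and
$$(v_t-W_t)^+\le(q_t-Q_t)^+\le P_t(v_{t+1}-W_{t+1})^++\delta_t^+.$$
Integrate, iterate, and use $\delta^+\le\eta/4+\delta^2/\eta$. This gives $\bar\Psi(z)\ge V_0+3\rho/4$ for *every* $z$. By (5.2),
$$\mathbf E(V^\circ\mid\mathcal D)=\mathbf E_{\theta^*}\bar\Psi(z)\ge V_0+3\rho/4. \tag{5.4}$$
Furthermore, $\|\Psi\|\le e^{c\lambda^2}/\rho$, $\deg\Psi\le c\lambda^2$ and $\mathbf P(\nu>2M)\le e^{-M/3}$. By (5.2), (5.3) and the Cauchy–Schwarz inequality,
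$$\mathbf E|V^\circ|1\{\nu>2M\}\le\rho^{-1}e^{cS\lambda^2-M/6}.$$
By (2.2), this is at most $\rho/2$ for $N\ge N_0$. This proves (a).

*Step 5: the validation error.* Let $\Omega_0\in\mathcal D$ be the event that $S\mu_t(A)\le4C$ for all active pairs. It is certain in $\mathcal P_r$. For any process, Chernoff's bound gives $\mathbf P(\Omega_0^c)\le TSe^{-cM/S}$, which tends to zero as $N\to\infty$. On $\Omega_0$ we have $v\lesssim1$.

Let $\bar\sigma=e^{c_3\lambda^2}\sigma$, with $c_3$ large enough to absorb the factors $e^{c\lambda^2}$ that arise below from (2.5) and (5.2). The constant $c_3$ does not depend on $c_*$. Note that $\sigma\lesssim h^p\sqrt{\log N}$, $S\ge N^{1-2\alpha}$ and $h^p\le N^{-\alpha}$. We may therefore choose $c_*$ so small, and then $N_0$ so large, that
$$\bar\sigma^4\le\rho^4\min\{N,S\},\qquad\bar\sigma\le h^{2p/3}\le\rho^{2/3}. \tag{5.5}$$

Given $\mathcal D$, $\nu$ and the last block, $V^\circ-\mathcal E\bar\Psi$ is an average of $\lfloor N/4\rfloor$ independent centered terms. Let $\hat D_t,\hat D_t'$ be the versions of $D_t,D_t'$ formed with $\hat q,\hat v$. Then $\|D_t-\hat D_t\|\le e^{c\lambda^2}\sigma$, and likewise for $D_t'$.

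Since $\mathcal E1=1$, (5.2) shows that on $\Omega_0$, given $\mathcal D$ and the validation path, $\mathcal E(D_tD_t')$ has second moment at most $(|\hat D_t|+\bar\sigma)^2(|\hat D'_t|+\bar\sigma)^2$. Given $X_t$, the two factors are independent, and each has mean $\lesssim\hat\delta_t^2+1/K+\bar\sigma^2$. Using $1/(NK^2)\le\rho^4$ and (5.5), we obtain
$$\mathbf E\big((V^\circ-\mathcal E\bar\Psi)^2\mid\mathcal D\big)\lesssim\frac1{\eta^2}\Big(\frac1N\sum_t\int\hat\delta_t^4\,d\mu_t+\rho^4\Big)\quad\text{on }\Omega_0. \tag{5.6}$$
In the same way,
$$\mathbf E(\Xi_0\mid\hat q)=\Lambda,\qquad\operatorname{Var}(\Xi_0\mid\hat q)\lesssim\frac1N\sum_t\int\hat\delta_t^4\,d\mu_t+\rho^4. \tag{5.7}$$

*Step 6: proof of (b).* For a random function $g$ at date $t$, write $[g]_k=(\mathbf E\int|g|^kd\mu_t)^{1/k}$. The regression weights $w_i(x)$ are bounded by $c/M_A$. Conditioning on which states fall into which cubes, Jensen's inequality therefore gives
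$$\Big[\sum_iw_i(\cdot)g(X_i)\Big]_k\le c\,[g]_k \tag{5.8}$$
for every $g$ independent of the block.

The weights are dominated by a multiple of those of the partitioning estimate and have the same sum. Also $h\to0$ and $Mh^d\to\infty$. So they satisfy the conditions of Stone's theorem (Györfi, Kohler, Krzyżak and Walk (2002), Theorem 4.1 and the proof of Theorem 4.2). With responses formed from $v_{t+1}$, the estimate thus converges to $q_t$ in $[\cdot]_2$. Averaging over successors preserves this, by linearity. By (5.8), replacing $v_{t+1}$ with $\hat v_{t+1}$ changes the conditional mean of the estimate by at most $c[\hat q_{t+1}-q_{t+1}]_2$. Its integrated variance still tends to zero, because the responses are bounded. Backward induction yields $[\hat q_t-q_t]_2\to0$. Hence $\Lambda\to0$ and $\int\hat v_0\,d\mu_0\to V_0$ in probability.

As $\hat\delta_t$ is bounded, (5.7) gives $\Xi_0-\Lambda=O_P(\sqrt{\Lambda/N}+\rho^2)$. Since $1/N=o(\rho)$, this implies $|\Xi_0-\Lambda|\le\Lambda/2+o_P(\rho)$. Consequently, in probability,
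$$\eta\to0,\qquad\Lambda/\eta\le2(\Xi_0^+)^{1/4}+o_P(1)\to0.$$
The right side of (5.6) is $\lesssim(\Lambda/\eta)/(N\rho)+\rho^2$, which tends to zero in probability.

Finally, write $\bar\Psi=\int\hat v_0\,d\mu_0+T\eta+\Lambda/\eta+P$. By (5.2) and (5.5), on $\Omega_0$ the conditional $L_2$ norm of $\mathcal EP$ is
$$\lesssim\bar\sigma+(\bar\sigma\sqrt\Lambda+\bar\sigma^2)/\eta\le\rho^{2/3}+\rho^{1/6}\sqrt{\Lambda/\eta}+\rho^{1/3}.$$
This also tends to zero in probability. Since $\mathbf P(\hat V\ne V^\circ)\to0$, (b) follows.

*Step 7: regression errors in the smooth case.* From now on the model belongs to $\mathcal P_r\subset\mathcal P_{16}$. Put $e_t=q_t-\hat q_t$ and $\epsilon_t=u_t(\theta^*,\cdot)-e_t$. We prove
$$[e_t]_{16}+[\hat\delta_t]_{16}\lesssim\sigma,\qquad[\epsilon_t]_4\lesssim h^p. \tag{5.9}$$
Write $q_t$ as a piecewise polynomial plus a remainder $r_t$ with $[r_t]_{16}\lesssim h^p$.

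By Bernstein's inequality, except with probability $\lesssim e^{-cM/S}$, a given cube contains at least $cM/S$ states of the first block and passes the eigenvalue test. On such a cube the estimate reproduces polynomials. By Hoeffding's inequality, its noise term has sixteenth moment $\lesssim\sigma^{16}$. Together with (5.8), this gives
$$[e_t]_{16}\lesssim\sigma+h^p+[e_{t+1}]_{16}+e^{-cM/S}.$$
The first part of (5.9) follows from (2.2) and the identity $\hat\delta_t=e_t-P_t(v_{t+1}-\hat v_{t+1})$.

Next, $\mathbf P(\omega=1\mid X_t,\hat q)\ge3/4$ wherever $|\hat\delta_t|\le c_1\kappa^{-1/2}$. If the latter inequality fails only on a sufficiently small constant fraction of $A$, then $\mathbf E(\Gamma_A\mid\hat q)$ has smallest eigenvalue at least $2c_0$. By Bernstein's inequality, $A$ is then inactive with probability $\lesssim Se^{-cM/S}$. Markov's inequality shows that the union $U_t$ of the inactive cubes satisfies
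$$\mathbf E\mu_t(U_t)\lesssim\kappa^8\sigma^{16}+Se^{-cM/S}\lesssim(S/M)^8.$$
On $U_t$ we have $\epsilon_t=-e_t$, so Hölder's inequality gives $[\epsilon_t1_{U_t}]_4\lesssim\sigma S/M$.

For the active cubes, put $L_i=e_t(X_i)-(v_{t+1}-\hat v_{t+1})(Y_i)$ and
$$\zeta_A=\frac SM\sum_{i\le M}\Big(\mathbf E\big(\omega_ib(X_i)1_A(X_i)L_i\mid\hat q\big)-\omega_ib(X_i)1_A(X_i)L_i\Big).$$
Given $X_i$, the variables $\omega_i$ and $Y_i$ are independent. Hence the expectation terms in $\zeta_A$ add up to $\sigma\theta^*_{t,A}$. Insert this in (2.3). Since $e_t-r_t$ is a polynomial on $A$, we get, for $x$ in an active cube $A$,
$$|\epsilon_t(x)|\lesssim|r_t(x)|+|\zeta_A|+\frac SM\sum_{X_i\in A}\big(|r_t(X_i)|+|\epsilon_{t+1}(Y_i)|\big).$$
Rosenthal's inequality and $\mu_t(A)\le C/S$ give
$$\mathbf E|\zeta_A|^4\lesssim(S/M)^2\,S\,\mathbf E\,1_A(X_1)L_1^4,\qquad\text{so}\qquad\frac1S\sum_A\mathbf E|\zeta_A|^4\lesssim(S/M)^2\sigma^4.$$
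The sum over $X_i\in A$ has at most $2CM/S$ terms, and $\epsilon_{t+1}$ is independent of this block. Jensen's inequality therefore yields
$$[\epsilon_t]_4\lesssim h^p+\sigma\sqrt{S/M}+[\epsilon_{t+1}]_4.$$
By (2.2), this proves (5.9).

*Step 8: proof of (c).* We have $\sigma|\theta^*_{t,A}|\lesssim S\int_A|\hat\delta_t|\,d\mu_t$. So (5.9) implies $S^{-1}\mathbf E\sum_\ell(\theta_\ell^*)^{16}\lesssim1$.

Draw $z$ by (2.8) with $\vartheta=\theta^*$, and include it in the expectation that defines $[\cdot]_4$. Jensen's inequality, (2.4) and (5.1) give
$$\big[u_t(\theta(z),\cdot)-u_t(\theta^*,\cdot)\big]_4^4\lesssim\frac{\sigma^4}S\,\mathbf E\sum_\ell|\theta_\ell(z)-\theta_\ell^*|^4\lesssim(\sigma/\lambda)^4.$$
With (2.5) and (5.9), it follows that
$$[Q_t-q_t]_4+[W_t-v_t]_4+[\delta_t]_4\lesssim\rho.$$
By (5.7) and (5.9), $\mathbf E\Xi_0^2\lesssim\sigma^4+\rho^4$. Hence (5.5) gives $\mathbf E\eta^2\lesssim\rho^2+\sigma^3+\rho^3\lesssim\rho^2$. Using the identity in (5.4) and $\eta\ge\rho$, we conclude that
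$$\mathbf E\big(\mathbf E(V^\circ\mid\mathcal D)-V_0\big)^2\lesssim[W_0-v_0]_2^2+\mathbf E\eta^2+\rho^{-2}\sum_t[\delta_t]_4^4\lesssim\rho^2.$$
The expectation of (5.6) is $\lesssim(\sigma^4/N+\rho^4)/\rho^2\lesssim\rho^2$.

It remains to bound the conditional variance of $\mathcal E\bar\Psi$. Let $a_\ell(x)=\|\delta_t(x)\|_\ell$. By (2.4), (2.5) and the density bound,
$$\sum_\ell a_\ell(x)\le e^{c\lambda^2}\sigma,\qquad\int a_\ell\,d\mu_t\le e^{c\lambda^2}\sigma/S,\qquad\|\delta_t(x)\|\le|\hat\delta_t(x)|+e^{c\lambda^2}\sigma.$$
The Cauchy–Schwarz inequality gives
$$\sum_\ell\Big\|\int\delta_t^2\,d\mu_t\Big\|_\ell^2\le4\sum_\ell\int a_\ell\,d\mu_t\int\|\delta_t\|^2a_\ell\,d\mu_t\le\frac{e^{c\lambda^2}\sigma^2}S\int\|\delta_t\|^2d\mu_t.$$
Likewise, $\sum_\ell\|\int W_0\,d\mu_0\|_\ell^2\le e^{c\lambda^2}\sigma^2/S$. By (5.2), (5.5) and (5.9),
$$\mathbf E\operatorname{Var}(\mathcal E\bar\Psi\mid\mathcal D)\lesssim\frac{\bar\sigma^2}S+\frac{\bar\sigma^4}{S\rho^2}\lesssim\rho^2.$$
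Thus $\mathbf E(V^\circ-V_0)^2\lesssim\rho^2$. Passing to $\hat V$ adds at most $e^{-M/3}\lesssim\rho^2$. ∎

## 6 Proof of Theorem 2

*Step 1: the cost of validity.* The model (4.1) lies in $\mathcal P_r$. Let $a=N^{-1/4}(K+1)^{-1/2}$, and attach independent random signs $U_A$ to the grid cubes of side $1/k$. Change only the transition from $X_1\in A$: the state $X_2$ is now uniform on $H$ with probability $(1+aU_A)/2$, and uniform on $H'$ otherwise. These models have mean price $1/2+a/4$.

Let $L$ be the likelihood ratio of their mixture with respect to (4.1). It is bounded by $2^{n+NK}$. As $k\to\infty$, the $n$ states at date 1 lie in distinct cubes with probability tending to one. Given such states, the second moment of $L$ under (4.1) is
$$\Big(\tfrac12(1+a^2)^{K+1}+\tfrac12(1-a^2)^{K+1}\Big)^N\le\cosh\big((K+1)a^2\big)^N\le e^{1/2}.$$
So $\mathbf EL^2\le2$ for large $k$. With expectations taken under (4.1), every valid estimate $\tilde V$ of finite risk satisfies
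$$a/4\le\mathbf E\,L(\tilde V-\tfrac12)\le\big(2\,\mathbf E(\tilde V-\tfrac12)^2\big)^{1/2}.$$
This gives the term $N^{-1/4}K^{-1/2}$ in both parts. The remaining steps apply to all estimates, valid or not.

*Step 2: a family of models.* From here on $h$ and $a$ are new parameters. Let $G$ be even, let $1/h$ be a multiple of $2G$, and put $S=h^{-d}$. Divide the grid cubes in $H$ into groups of $G$. Fix a smooth function $0\le\phi\le1$ with support in $(0,1)^d$ and integral $\bar\phi\ge1/2$. Let $\phi_A$ be its rescaled copy on $A$.

Given $U_A\in[-1,1]$ and $0<a\le1/2$, define the process as follows.

- $X_1$ is uniform.
- If $X_1\in A\subset H$, then with probability $\phi_A(X_1)$ the state $X_2$ is uniform on the group of $A$. In all other cases it is uniform on $H'$.
- $X_3$ is uniform on $H$ with probability $\frac12(1+a\sum_AU_A\phi_A(X_2))$, and uniform on $H'$ otherwise.
- Later states are independent and uniform.

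All densities lie in $[1/2,2]$. Take $f_1=1/2$, $f_3=1_H$, and all other payoffs zero. With $\bar U_A$ the mean over the group of $A$,
$$q_2=\frac12+\frac a2\sum_AU_A\phi_A,\qquad q_1=\frac12+\frac{a\bar\phi}2\sum_A\bar U_A\phi_A,\qquad V_0=\frac12+\frac{a\bar\phi^2}{2S}\sum_A\bar U_A^+.$$
The model lies in $\mathcal P_r$ if, for a small constant $c'$,
$$a\Big(S^{-1}\sum_A|U_A|^r\Big)^{1/r}\le c'h^p, \tag{6.1}$$
with the maximum norm when $r=\infty$. Indeed, for $k\le1/h$ we approximate by the constant $1/2$. For $k>1/h$, Taylor's formula gives an error $\lesssim c'h^p(kh)^{-\lceil p\rceil}\le c'k^{-p}$.

*Step 3: two priors.* Let $(U,\chi)$ be a random point of $[-1,1]^2$ with $\mathbf E\chi=0$. Suppose that $m(y)=\mathbf E\chi e^{iyU}$ is real for all $y$, or purely imaginary for all $y$. Under the priors $\pi_\pm$ the groups are independent. Within a group, the pairs $(U_A,\chi_A)$ have density $1\pm\prod_A\chi_A$ with respect to $G$ independent copies of $(U,\chi)$. Each $U_A$ keeps the law of $U$.

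Use $x^+=(x+|x|)/2$ and $|x|=\pi^{-1}\int(1-\cos xy)y^{-2}dy$. Since $G$ is even, the two prior means of $V_0$ differ by
$$\gamma=\frac{a\bar\phi^2}{4\pi G}\int_{\mathbb R}\frac{|m(y)|^G}{y^2}\,dy. \tag{6.2}$$
Under either prior, $V_0$ has standard deviation $\lesssim a(G\,\mathbf EU^2/S)^{1/2}$.

Only the coin tosses that choose between $H$ and $H'$ at date 3 carry information on the $U_A$. Let $n_A$ be the number of tosses made from $A$. Each path with $X_2\in A$ contributes $1$, or $K+1$ if it is nested.

Condition on the states at date 2. With respect to fair signs $\xi_i$, the tosses from $A$ have density $\prod_i(1+aU_A\phi_A(x_i)\xi_i)$. Suppose that $\mathbf E\chi U^j=0$ for $0\le j\le D$. Expanding in orthonormal products of signs shows that the $L_1$ norm of $\mathbf E_{U,\chi}\,\chi\prod_i(1+aU\phi_A(x_i)\xi_i)$ is at most
$$\tau(n_A),\qquad\text{where}\quad\tau(k)^2=\min\Big\{1,\sum_{j>D}\frac{(ka^2)^j}{j!}\Big\}.$$
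Within a group, the difference of the two mixture densities is twice the product of these functions. The counts $n_A$ are negatively associated (Dubhashi and Ranjan (1998)), and $\tau$ is nondecreasing. Hence the two laws of the data have total variation distance at most
$$S\,(\mathbf E\tau(n_A))^G. \tag{6.3}$$

Suppose now that (6.3) tends to zero, that (6.1) has probability at least $0.95$ under both priors, and that the standard deviations are $o(\gamma)$. Test between the priors by comparing an estimate with the midpoint of the two means. The two error probabilities sum to at least $1-o(1)$. So for large $n$, in some model of $\mathcal P_r$, the estimate errs by at least $\gamma/4$ with probability at least $1/3$. It remains to check the three conditions and to bound $\gamma$.

*Step 4: proof of (a).* Let $\chi=U$ be a random sign, so that $D=0$ and $m(y)=i\sin y$. Take $G=2\lceil\log_2B_*\rceil\asymp\log n$. Choose $1/h\asymp B_*^{1/(2p+d)}$ with $S\ge8B_*^{1-2\alpha}$. Let $a=c_4h^p$ with $c_4$ small, so that (6.1) always holds.

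We have $\tau(k)\le\min\{1,2a\sqrt k\}$. If $NK\le N^{1+2p/d}$, then
$$\mathbf E\tau(n_A)\le2a\sqrt{B_*/S}\le1/2.$$
Otherwise $S\ge8N$, so a nested path visits $A$ at date 2 with probability at most $1/8$. In that case
$$\mathbf E\tau(n_A)\le1/8+2a\sqrt{n/S}\le1/2.$$
Thus (6.3) is at most $S2^{-G}\to0$. Restricting (6.2) to $|y-\pi/2|\le G^{-1/2}$ gives $\gamma\gtrsim aG^{-3/2}$. The standard deviations are $o(\gamma)$, because $S$ grows polynomially in $n$. This proves (a).

*Step 5: proof of (b).* Let $D=\lceil2\log n\rceil$, and fix an integer $k$ with $2k-2\ge r$. Let $\Phi$ have the Jackson density proportional to $(\sin(Dy/2)/\sin(y/2))^{2k}$ on $[-\pi,\pi]$. This density is a trigonometric polynomial of degree $k(D-1)$, and $\mathbf E|\Phi|^j\lesssim D^{-j}$ for $0\le j\le2k-2$ (DeVore and Lorentz (1993), Chapter 7).

Put $y_0=(k+1)D$, $U=\sin\Phi$ and $\chi=\cos(y_0\Phi)$. Then $m$ is real, and $\mathbf E\chi U^j=0$ for $j\le D$. Also $|m'|\lesssim1/D$ and
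$$m(y_0)=\mathbf E\cos^2(y_0\Phi)+O(y_0\mathbf E|\Phi|^3)=\tfrac12+O(D^{-2}).$$
So $m\ge1/4$ on an interval of length $cD$ around $y_0$.

Fix an even $G\ge2/\varepsilon$. Choose $h$ with $1\le h^{-1}(B\log n)^{-1/(2p+d)}\le2$, and let $a=c_4Dh^p$. By (6.2),
$$\gamma\gtrsim a/D\asymp(B\log N)^{-\alpha}.$$
The standard deviations are $\lesssim h^pS^{-1/2}=o(\gamma)$. For small $c_4$, Markov's inequality gives (6.1) with probability at least $0.95$. We may also assume $4Ba^2/S\le D/e^2$. Then $\tau(n_A)\le e^{-D/2}\le1/n$ whenever $n_A\le4B/S$.

We claim that $\mathbf P(n_A>4B/S)\le2n^{-\varepsilon}$ for large $n$.

Under the first alternative in (3.1), either $NK\le n$, or $K$ is bounded by a power of $2N$ with exponent smaller than $2p/d$. In both cases $n+NK\le2B$ for large $n$. So $n_A$ is a sum of independent terms bounded by $K+1$, with mean at most $2B/S$, and $B/(SK)\ge n^{\varepsilon/2}$. Chernoff's bound gives the claim.

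Under the second alternative, a nested path visits $A$ at date 2 with probability at most $N/S\le n^{-\varepsilon}$. Chernoff's bound handles the other paths, and the claim follows again.

Since $S\lesssim n\log n$, (6.3) is at most $S(3n^{-\varepsilon})^G\to0$. Together with Step 1, this proves (b). ∎
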